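# A short proof of the graphical rules for selection bias in general-population and selected-sample treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

An analysis restricted to a selected sample may be aimed at the average treatment effect (ATE) in the general population, at the ATE in the sample itself, or at the net treatment difference. Mathur and Shpitser gave sufficient graphical conditions for such an analysis to recover each estimand when the adjusted covariates are unaffected by treatment. We give a short, self-contained proof of all 6 of their propositions in their setting of acyclic structural equations with independent errors. One lemma divides the errors into 2 blocks that remain independent after conditioning. The division is the same at every treatment level, so the step linking a potential outcome to factual selection becomes a substitution. The proof does not invoke the potential outcome calculus, a twin network, or the theorem that d-separation implies independence. We also treat the weaker model in which each single-world distribution factorizes over its graph. There, every conclusion survives except the one about the selected-sample ATE when treatment affects both selection and the outcome.

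**Key words:** causal inference; d-separation; selection bias; single-world intervention graphs; structural equation models.

## Introduction

Restricting an analysis to a selected sample can distort a treatment effect relative to the general population, relative to the sample itself, or both.<sup>1,2</sup> Mathur and Shpitser<sup>3</sup> showed that 2 conditions, checked in a single-world intervention template (SWIT),<sup>4</sup> suffice to rule out these biases. Most of their conclusions concern variables from one hypothetical world. The exception is the ATE in the factual selected sample. When treatment affects selection, this estimand combines an outcome under one treatment with selection under whichever treatment was actually received.

Existing arguments have several layers. Mathur and Shpitser use the potential outcome calculus,<sup>5</sup> together with a further lemma about covariates that control confounding. Kenah's cohort condition<sup>6</sup> identifies the general-population effect through independences read from a single-world graph. Schnell and Kenah<sup>7</sup> reach the factual sample by dividing the treatment into 2 components and constructing another graph. They remark, without giving the derivation, that Mathur and Shpitser's selected-sample results follow. A related technique for cross-world statements translates paths in a twin network back into the original graph.<sup>8</sup> Each of these routes also relies on the theorem that d-separation implies conditional independence.<sup>9</sup>

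Here we replace these layers, including that theorem, with one elementary lemma about the error terms. Its ingredients have precedents. The division into 2 blocks is essentially the topological separation of De Lara et al,<sup>10</sup> from which Heymann et al<sup>11</sup> derived conditional independence for countable state spaces. The block attached to the outcome corresponds to Shachter's requisite probability nodes.<sup>12</sup> To allow continuous variables, we borrow a familiar observation from communication complexity: independent inputs remain independent given the messages exchanged.<sup>13</sup> Our contribution is to apply one such division at all treatment levels simultaneously, which gives the single-world and cross-world rules together.

We take the statements from the main text of Mathur and Shpitser's article. Its online supplement was not available to us, so our comparison with their proof rests on the article's description of it. For the same reason, our theorem for the weaker causal model (Appendix S2) is formulated independently of their supplementary theorems.

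## Setting and notation

Let $G$ be a finite directed acyclic graph (DAG). It contains distinct nodes for a treatment $A$, an outcome $Y$, and a selection indicator $R$. Let $Z$ be a possibly empty set of other nodes. We say that $A$ *affects* its descendants, and we assume that it affects no member of $Z$. The graph may contain any number of unmeasured variables. The set $Z$ is *confounding-sufficient* if it blocks every backdoor path from $A$ to $Y$ in $G$.

Except in Appendix S2, we assume a nonparametric structural equation model with independent errors (NPSEM-IE):

$$V=f_V(\mathrm{pa}(V),\varepsilon_V)\quad\text{for each node }V.$$

Here $\mathrm{pa}(V)$ denotes the parents of $V$, the functions are measurable, and the errors are mutually independent. The potential outcomes $V(a)$ are obtained by putting $a$ in place of $A$ on every right-hand side. Consequently, $V(a)=V$ whenever $A=a$ (consistency), and $V(a)=V$ if $A$ does not affect $V$.

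### Estimands of interest

For treatment levels $a_1$ and $a_0$, define

$$
\begin{aligned}
\delta&=E[Y(a_1)\mid Z=z]-E[Y(a_0)\mid Z=z],\\
\delta_R&=E[Y(a_1)\mid R=1,Z=z]-E[Y(a_0)\mid R=1,Z=z],\\
\delta_{R(a)}&=E[Y(a_1)\mid R(a_1)=1,Z=z]-E[Y(a_0)\mid R(a_0)=1,Z=z],\\
\Delta_R&=E[Y\mid A=a_1,R=1,Z=z]-E[Y\mid A=a_0,R=1,Z=z].
\end{aligned}
$$

In order, these are the general-population ATE, the factual selected-sample ATE, the net treatment difference, and the contrast estimated by a selected-sample analysis.

Each equality below is asserted for almost every $z$ at which its terms are defined. That is, the means must exist and the conditioning events must have positive probability given $Z=z$. A remark in Appendix S1 covers treatments that have a density instead. We prove the propositions for entire conditional distributions, one treatment level at a time, so they also hold on ratio and other scales.

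### Decomposing the total bias

The total bias $B=\Delta_R-\delta$ is the sum of the internal bias $B_{\rm int}=\Delta_R-\delta_{R(a)}$ and the net-external bias $B_{\rm net}=\delta_{R(a)}-\delta$.<sup>3</sup>

## Selection bias and graphical models

Two nodes outside a set $D$ are *d-separated* given $D$ if every path between them is blocked. A path is blocked if it has a noncollider in $D$, or a collider that is outside $D$ and has no descendant in $D$.

Let $H$ be $G$ with the arrows out of $A$ deleted. Apart from labels, $H$ is the SWIT $G(a)$ without its fixed node. Since that node blocks every path through it, d-separation is the same in $H$ and in $G(a)$. For each $a$, the variables $V(a)$, with $A$ kept at its natural value, satisfy structural equations on $H$. Changing $a$ changes the functions in those equations, but it changes neither the graph nor the errors.

**Lemma 1 (Dividing the errors).** *Consider structural equations with independent errors on a finite DAG, a node $Y$, and a set of nodes $D$ not containing $Y$. The errors can be divided into blocks $U$ and $U'$, determined by the graph, $Y$, and $D$ alone, such that:*

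*(a) $Y$ is a function of $(U,D)$;*

*(b) every node d-separated from $Y$ given $D$ is a function of $(U',D)$;*

*(c) $U\perp\!\!\!\perp U'\mid D$.*

*The functions in (a) and (b) are compositions of the structural functions.*

## Graphical rules for assessing selection bias

Mathur and Shpitser's conditions are the d-separation statements

$$(Y(a)\perp\!\!\!\perp A\mid R(a),Z)_{G(a)},\tag{C1}$$

$$(Y(a)\perp\!\!\!\perp R(a)\mid Z)_{G(a)}.\tag{C2}$$

Their main result consists of the following propositions, for which we keep their numbering.<sup>3</sup> Appendix S1 proves Lemma 1 and all of the propositions.

**Proposition 1.** *Under C1, $\Delta_R=\delta_{R(a)}$; that is, $B_{\rm int}=0$.*

**Proposition 2.** *Under C1, when $A$ does not affect $R$, $\Delta_R=\delta_{R(a)}=\delta_R$.*

**Proposition 3.** *Under C2, $\delta_{R(a)}=\delta$; that is, $B_{\rm net}=0$.*

**Proposition 4.** *Under C1 and C2 together, $\Delta_R=\delta_{R(a)}=\delta_R=\delta$, and all 3 biases vanish.*

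**Proposition 5.** *The conclusion of Proposition 4 also holds under C2 when $Z$ is confounding-sufficient.*

The equality involving $\delta_R$ in the last 2 propositions has a direct explanation. Given $Z$, one block of errors determines the potential outcomes. The other determines both the treatment received and selection under every possible treatment, so it also determines factual selection.

## Examples

### Treatment affects selection

The workplace example of Mathur and Shpitser has arrows $A\to Y$, $A\to R$, and $R\leftarrow V\to Y$. With $D=Z=\{V\}$, the blocks are $U=\{\varepsilon_Y\}$ and $U'=\{\varepsilon_A,\varepsilon_R,\varepsilon_V\}$. The potential outcome is $f_Y(a,V,\varepsilon_Y)$, while factual selection is $f_R(f_A(\varepsilon_A),V,\varepsilon_R)$. These are independent given $V$, so $\delta_R=\delta$.

### Selection is a collider on a backdoor path

Their vaccination example has arrows $A\to Y$ and $A\leftarrow V\to R\leftarrow W\to Y$. With $Z=\{V\}$ and $D=\{R,V\}$, the blocks are $U=\{\varepsilon_Y,\varepsilon_W,\varepsilon_R\}$ and $U'=\{\varepsilon_A,\varepsilon_V\}$. Once $V$ is known, learning $R$ is informative only about the first block. Here C1 holds and $\Delta_R=\delta_R$, although C2 fails.

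## Additional results: A joint intervention on treatment and selection

Define $Y(a,r)$ by putting $(a,r)$ in place of $(A,R)$ on every right-hand side, and let

$$\delta_r=E[Y(a_1,1)\mid Z=z]-E[Y(a_0,1)\mid Z=z].$$

The corresponding condition, in the SWIT for the joint intervention, is

$$(Y(a,r)\perp\!\!\!\perp R(a)\mid Z)_{G(a,r)}.\tag{C2′}$$

As in the original statement,<sup>3</sup> C2′ includes the requirement that $R$ affect no member of $Z$.

**Proposition 6.** *Under C1 and C2′, $\Delta_R=\delta_r$.*

## Discussion

The proof uses 2 elementary facts beyond the definitions. An open walk can be shortened to an unblocked path, and revealing a function of one of 2 independent blocks preserves their independence. Because the blocks depend only on the graph, the argument for factual selection needs no second copy of the graph and no division of the treatment into components.

A reader who takes the d-separation theorem for granted can shorten the cross-world step further when $A$ has countably many levels. The vectors $V^*=(V(a))_a$ themselves satisfy structural equations on $H$ with independent errors. If $Z$ d-separates $Y$ from both $A$ and $R$ in $H$, that theorem gives $Y^*\perp\!\!\!\perp(A,R^*)\mid Z$, and $R$ is a function of $(A,R^*)$. This is close in spirit to Pearl's reading of the vector of potential outcomes as a summary of exogenous variables.<sup>9</sup>

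Independence of the errors across worlds is needed only for the equality $\delta_R=\delta$. Appendix S2 shows that this equality can fail under the weaker single-world model whenever treatment affects both selection and the outcome.

## References

1. Hernán MA, Hernández-Díaz S, Robins JM. A structural approach to selection bias. *Epidemiology*. 2004;15(5):615-625.
2. Lu H, Cole SR, Howe CJ, et al. Toward a clearer definition of selection bias when estimating causal effects. *Epidemiology*. 2022;33(5):699-706.
3. Mathur MB, Shpitser I. Simple graphical rules for assessing selection bias in general-population and selected-sample treatment effects. *Am J Epidemiol*. Published online 2024.
4. Richardson TS, Robins JM. Single world intervention graphs (SWIGs): a unification of the counterfactual and graphical approaches to causality. CSSS Working Paper 128. University of Washington; 2013.
5. Malinsky D, Shpitser I, Richardson T. A potential outcomes calculus for identifying conditional path-specific effects. *Proc Mach Learn Res*. 2019;89:3080-3088.
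6. Kenah E. A potential outcomes approach to selection bias. *Epidemiology*. 2023. arXiv:2008.03786.
7. Schnell PM, Kenah E. Graphical tools for detection and control of selection bias with multiple exposures and samples. 2024. arXiv:2407.20027.
8. Shpitser I, VanderWeele T, Robins JM. On the validity of covariate adjustment for estimating causal effects. In: *Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence*. 2010. arXiv:1203.3515.
9. Pearl J. *Causality*. 2nd ed. Cambridge University Press; 2009.
10. De Lara M, Chancelier JP, Heymann B. Topological conditional separation. 2021. arXiv:2108.03096.
11. Heymann B, De Lara M, Chancelier JP. Causal inference theory with information dependency models. 2021. arXiv:2108.03099.
12. Shachter RD. Bayes-ball: the rational pastime. In: *Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence*. 1998:480-487.
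13. Kushilevitz E, Nisan N. *Communication Complexity*. Cambridge University Press; 1997.
14. Robins J. A new approach to causal inference in mortality studies with a sustained exposure period. *Math Model*. 1986;7(9-12):1393-1512.

## Appendix S1: Proofs

### Paths and walks

A *walk* is like a path but may repeat nodes and edges. Call it *open* given $D$ if, at its interior positions, every collider is in $D$ and every noncollider is outside $D$. Two distinct nodes outside $D$ are d-separated exactly when no open walk joins them. This reformulation is standard,<sup>8,12</sup> and we verify it for completeness.

Given an unblocked path, insert at each collider outside $D$ a trip down a shortest directed path to $D$ and back. The result is an open walk.

Conversely, suppose an open walk exists. Take a shortest walk with the same endpoints whose noncolliders are outside $D$ and whose colliders are members or ancestors of $D$. If a node $V$ occurs twice, delete the portion between the 2 visits. If $V$ is now an interior noncollider, it was a noncollider at one of those visits. If it is now a collider, follow the deleted portion for as long as its arrows point forward. By acyclicity, this stops at a collider of the old walk, which is $V$ or a descendant of $V$. The shorter walk therefore still qualifies, a contradiction. So the shortest walk is an unblocked path.

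### Proof of Lemma 1

Draw each error as a node with the single arrow $\varepsilon_V\to V$. This adds no paths between the original nodes. **Let $U$ be the errors joined to $Y$ by a walk that is open given $D$, and let $U'$ be the rest.**

Call an error a *source* of $V$ if it has a directed path to $V$ with no interior node in $D$. Substitute the structural equations into the equation for $V$, stopping at members of $D$. This expresses $V$ as a function of its sources and of members of $D$ that precede it in a topological order. All sources of $Y$ lie in $U$, which proves (a).

Suppose that $V$ has a source $\varepsilon$ in $U$. Then there is an open walk

$$Y\ \cdots\ \varepsilon\to\cdots\to V.$$

This is impossible if $V$ is d-separated from $Y$, which proves (b). If $V\in D$, the walk can be continued through the collider $V$ and back to any other source of $V$. Hence each member of $D$ has all its sources in one block.

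To prove (c), condition on the members of $D$ one at a time, in topological order. Initially $U\perp\!\!\!\perp U'$. Suppose that $U\perp\!\!\!\perp U'\mid F$, where $F$ comprises the members used so far. The next member $V$ is a function of $F$ and one block, say $U$ (the other case is symmetric). Thus

$$P(U'\in\cdot\mid U,F,V)=P(U'\in\cdot\mid U,F)=P(U'\in\cdot\mid F).$$

The right-hand side depends only on $F$, so $U\perp\!\!\!\perp U'\mid F,V$. ∎

### Proof of Propositions 1-3

Fix $a\in\{a_0,a_1\}$, and write $\mathcal L$ for a conditional distribution. Apply Lemma 1 to the variables $V(a)$ on $H$.

Under C1, the choice $D=Z\cup\{R\}$ gives $Y(a)\perp\!\!\!\perp A\mid R(a),Z$. Together with consistency, this yields

$$\mathcal L(Y\mid A=a,R=1,Z)=\mathcal L(Y(a)\mid A=a,R(a)=1,Z)=\mathcal L(Y(a)\mid R(a)=1,Z).\tag{S1}$$

This proves Proposition 1. If $A$ does not affect $R$, then $R(a)=R$, which proves Proposition 2. Under C2, the choice $D=Z$ gives $Y(a)\perp\!\!\!\perp R(a)\mid Z$, which proves Proposition 3. ∎

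### Proof of Propositions 4 and 5

Assume C2. A walk from $Y$ in $H$ that is open given $Z$, or given $Z\cup\{R\}$, cannot visit $R$, because its portion up to the first visit would violate C2. The 2 conditioning sets therefore have the same open walks from $Y$. So C1 is equivalent to

$$A\text{ and }Y\text{ are d-separated in }H\text{ given }Z.\tag{C0}$$

A confounding-sufficient $Z$ satisfies C0, since an unblocked path from $A$ to $Y$ in $H$ is an unblocked backdoor path in $G$. Under the hypotheses of either proposition, then, C0, C1, and C2 all hold. Propositions 1 and 3 give $\Delta_R=\delta_{R(a)}=\delta$.

Now apply Lemma 1 with $D=Z$ at every treatment level. Neither the blocks nor the value of $Z$ depends on the level. By C0 and C2,

$$Y(a)=g(a,U,Z),\qquad A=k(U',Z),\qquad R(a')=h(a',U',Z)\quad\text{for all }a'.$$

These functions are compositions of the structural functions. They are therefore jointly measurable, and the identities hold for every value of the errors. By consistency,

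$$R=h(k(U',Z),U',Z).$$

Since $U\perp\!\!\!\perp U'\mid Z$, we obtain $Y(a)\perp\!\!\!\perp R\mid Z$, and hence $\delta_R=\delta$. ∎

### Proof of Proposition 6

Under the joint intervention $(a,1)$, the variables satisfy structural equations on $G$ with the arrows out of $A$ and $R$ deleted. The nodes $Y$, $R$, and $Z$ carry the values $Y(a,1)$, $R(a)$, and $Z$. Lemma 1 and C2′ give $Y(a,1)\perp\!\!\!\perp R(a)\mid Z$. Also, $Y(a)=Y(a,1)$ whenever $R(a)=1$. The right-hand side of (S1) therefore equals $\mathcal L(Y(a,1)\mid Z)$. ∎

### Remark on treatments with a density

The event $A=a$ is conditioned on only in (S1). Suppose instead that $A$ has a conditional density, and put $W_a=p(a\mid\mathrm{pa}(A))$. None of $\mathrm{pa}(A)$, $Y(a)$, $R(a)$, and $Z$ involves $\varepsilon_A$. Integrating out that error gives, for bounded measurable $\psi$,

$$E[\psi(A,Y,R,Z)]=\int E[\psi(a,Y(a),R(a),Z)\,W_a]\,da.$$

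Thus, for almost every $(a,z)$ in the selected population, the left-hand side of (S1) is its right-hand side reweighted by $W_a$. Under C1, each parent of $A$ either lies in $D=Z\cup\{R\}$ or is d-separated from $Y$ given $D$, since otherwise an open walk would extend to $A$. By Lemma 1, $W_a\perp\!\!\!\perp Y(a)\mid R(a),Z$. The weight cancels, so the outer terms of (S1) agree for almost every such $(a,z)$.

## Appendix S2: Models without independent errors

A finest fully randomized causally interpretable structured tree graph (FFRCISTG) model makes a weaker assumption.<sup>4,14</sup> For each joint value $v$ of the nodes, the one-step potential outcomes $V(v_{\mathrm{pa}(V)})$ are mutually independent. Other potential outcomes are defined by recursive substitution, so consistency still holds and unaffected variables keep their factual values.

The property we need is that each single-world distribution factorizes over its SWIT. For discrete variables this follows from the definition. The event that $V(a)=v_V$ for all $V$ is the intersection of the independent events $V(v'_{\mathrm{pa}(V)})=v_V$, where $v'$ is $v$ with its $A$-coordinate replaced by $a$. The same argument applies to the joint intervention. For nondiscrete variables, we take this factorization as part of the model and assume standard Borel state spaces, such as $\mathbb R^d$.

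**Theorem S1.** *In this model, with $Z$ unaffected by $A$:*

*(a) Propositions 1, 2, 3, and 6 hold, as does $\Delta_R=\delta_{R(a)}=\delta$ in Propositions 4 and 5.*

*(b) For a graph satisfying C1 and C2, the remaining equality $\delta_R=\delta$ holds in every such model if and only if $A$ does not affect both $R$ and $Y$.*

*Proof.* (a) Encode each variable as a real number. A distribution that factorizes over a DAG can be generated in topological order by applying each node's conditional quantile function, given its parents, to an independent uniform error. Lemma 1 applies to these equations. The conditional independences it gives are properties of the distribution, so they hold for the original variables of that world. The proofs of the listed conclusions use only such single-world independences, consistency, and facts about the graph.

(b) If $A$ does not affect $R$, then $\delta_R=\delta_{R(a)}=\delta$. If $A$ does not affect $Y$, then $Y(a_1)=Y(a_0)$, so both effects are null.

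Otherwise, choose directed paths from $A$ to $Y$ and from $A$ to $R$. They share only $A$. Indeed, $Z$ contains no descendant of $A$, so any other shared node would give an open walk violating C2.

Let $A$ and $\xi$ be independent fair binary variables, with $a_1=1$ and $a_0=0$. On the path to $Y$, give the child of $A$ the potential outcome $a\xi$. On the path to $R$, give the child of $A$ the potential outcome $a+(1-a)\xi$. Let each later node on these paths copy its predecessor, and make all other nodes constant.

For each joint value $v$, the only nonconstant one-step potential outcomes are $A$ and a single copy of $\xi$. This is therefore an FFRCISTG model. In it, $Y(1)=\xi$, $Y(0)=0$, and $R=1$ exactly when $A=1$ or $\xi=1$. Hence

$$\delta=\Delta_R=\tfrac12,\qquad \delta_R=P(\xi=1\mid A=1\text{ or }\xi=1)=\tfrac23.\qquad ∎$$
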